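# The Cost of Estimating the McDiarmid Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many evaluations of an arbitrary function of $m$ independent inputs are needed to estimate its McDiarmid diameter, the parameter behind the validation and certification tests of Scovel and Steinwart. The estimate must be at most $K$ times the diameter, and at least the diameter of a function that differs from the given one with probability at most $\varepsilon$. The answer is
$$\frac1\varepsilon\Bigl(1+\min\Bigl\{m^{3/2},\ \frac{m}{K^2-1}\Bigr\}\Bigr).$$
It becomes $m^2/\varepsilon$ if the estimate may never exceed the diameter. The estimators are non-adaptive, while the lower bounds allow adaptive designs. The main tool is a repair theorem on arbitrary product spaces: a function that nearly has bounded differences along most lines agrees, off a small set, with one that has exactly those bounds everywhere.

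## 1 Introduction

Let $F$ be a real function on $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^m$, equipped with $\mathbb P=\mu_1\otimes\dots\otimes\mu_m$. Its partial diameter $D_j^F$ is the largest change in $F$ caused by changing input $j$ alone. Its McDiarmid diameter is
$$\mathcal D_F:=\Bigl(\sum_j (D_j^F)^2\Bigr)^{1/2}.$$
The certification criteria of Lucas, Owhadi and Ortiz [2] and the hypothesis tests of Scovel and Steinwart [1] both require a value for $\mathcal D_F$. The former seek it by global optimization. The latter, lacking an efficient estimator, estimate the range of $F$ instead. They then assume bounds on a tail function and on the *coefficient of separability* $c_F$, the ratio of $\mathcal D_F$ to the range, which can lie anywhere between $m^{-1/2}$ and $m^{1/2}$.

We ask what it costs to assume nothing. *How many runs of a black box are needed to estimate its McDiarmid diameter?*

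No number of runs excludes a spike on a sufficiently small set, so some allowance is necessary. Consider a customer who makes two demands of an estimate $\hat{\mathcal D}$. It must be safe: after $F$ is altered on a set of probability $\varepsilon$, its diameter is at most $\hat{\mathcal D}$. It must also not be wasteful: $\hat{\mathcal D}\le K\mathcal D_F$. We show that the costs, up to logarithms, are as follows.

| Upper requirement on $\hat{\mathcal D}$ | Evaluations |
|---|---|
| $\hat{\mathcal D}\le\mathcal D_F$ always | $m^2/\varepsilon$ |
| $\hat{\mathcal D}\le\mathcal D_F$ with high probability | $m^{3/2}/\varepsilon$ |
| $\hat{\mathcal D}\le(1+\eta)\mathcal D_F$ with high probability, $m^{-1/2}\le\eta\le1$ | $m/(\eta\varepsilon)$ |
| $\hat{\mathcal D}\le K\mathcal D_F$ with high probability, $2\le K\le\sqrt m$ | $m/(K^2\varepsilon)$ |

To see where the exponent $3/2$ comes from, suppose that about half the inputs can cause a large jump, each with probability $q$. Deciding whether a given input does so costs $1/q$ runs. The allowance excuses $\varepsilon/q$ of these inputs, so we need to count them only to that accuracy. This takes a poll of $\min\{m,(mq/\varepsilon)^2\}$ inputs, and the total cost is largest at $q=\varepsilon/\sqrt m$.

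The closest earlier work is in property testing, where the bounds on the differences are *given*. Jha and Raskhodnikova [3] introduced Lipschitz testing. Chakrabarty and Seshadhri [4] showed that $O(m/\varepsilon)$ queries suffice on the hypercube, and Chakrabarty, Dixit, Jha and Seshadhri [5] treated product measures on grids. Here the input spaces are arbitrary, and we do not know how the diameter is shared among the inputs. We know of no earlier determination of the cost of this problem. Remarks 2.3 and 2.4 give further comparisons.

Section 2 states the repair theorem, Section 3 gives the estimator and the lower bounds, and Section 4 returns to validation. Proofs are in Section 5, and quoted results are in the Appendix. All functions are measurable, and $c,C$ denote positive universal constants.

## 2 Diameters up to an Exceptional Set

**Definition 2.1.** The *$\varepsilon$-diameter* of $F$ is
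$$\mathcal D_F(\varepsilon):=\inf\{\mathcal D_G:\ \mathbb P(F\ne G)\le\varepsilon\}.$$

This is a global quantity, and we want to control it by observations along lines. A *$j$-line* is obtained by fixing all inputs except the $j$-th. For a function $f$ on $\mathcal X^j$ and $w\ge0$, put
$$d(f,w):=1-\max_{b\in\mathbb R}\mu_j(b\le f\le b+w),\qquad \Delta_j(w):=\mathbb E\,d\bigl(F(\cdot,X_{-j}),w\bigr).$$
Thus $\Delta_j(w)$ is the average mass that must be discarded from a $j$-line to reduce the range of $F$ on it to $w$. Clearly
$$D_j^G\le w\quad\Longrightarrow\quad\mathbb P(F\ne G)\ge\Delta_j(w).\tag{1}$$
The following converse treats all directions at once, without enlarging any $w_j$.

**Theorem 2.2 (Repair).** *For every $F:\mathcal X\to\mathbb R$ and $w_1,\dots,w_m\ge0$ there is a function $G$ with $D_j^G\le w_j$ for all $j$ and*
$$\mathbb P(F\ne G)\le4\sum_{j=1}^m\Delta_j(w_j).$$

**Remark 2.3 (Connection with Lipschitz testing).** For binary inputs this is a case of the dimension reduction theorem of [5], which builds on the alternating path method of [4]. That theorem concerns bounds between neighboring points of a grid. It does not cover partial diameters once an input takes three values. Our proof is variational and shows that any best $L^1$ approximation to $F$ with the required differences will serve as $G$. It borrows the idea of repairing one direction at a time from [3], and the $L^1$ contraction principle from Crandall and Tartar [6].

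**Remark 2.4 (Connection with typical bounded differences).** Let $X^{(j)}$ be $X$ with input $j$ resampled. Then $\Delta_j(2w)\le\mathbb P(|F(X)-F(X^{(j)})|>w)$. Concentration under hypotheses of this kind was studied by Kutin [7] and Warnke [8], who also use worst-case bounds on the differences. Combes [9] instead assumes a Lipschitz condition between all pairs of points of a large set. Theorem 2.2 derives that condition from the local hypothesis, with no worst-case bound.

## 3 Estimation of the McDiarmid Diameter

**Definition 3.1.** An *$(\varepsilon,K)$-estimator* is a randomized procedure that may sample from the $\mu_j$ and evaluate $F$ at points of its choice, and that returns $\hat{\mathcal D}$ such that
$$\mathcal D_F(\varepsilon)\le\hat{\mathcal D}\le K\mathcal D_F$$
with probability at least $3/4$, for every $m$-fold product space and every $F$. Let $N(m,\varepsilon,K)$ be the least worst-case number of evaluations of such a procedure. Let $N_0(m,\varepsilon)$ be the same quantity for $K=1$, with the added requirement that $\hat{\mathcal D}\le\mathcal D_F$ almost surely.

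Our main result is stated in terms of
$$R:=\frac1\varepsilon\Bigl(1+\frac{m}{K^2-1+m^{-1/2}}\Bigr).$$

**Theorem 3.2.** *For $m\ge1$, $0<\varepsilon\le1/200$ and $K\ge1$,*
$$\frac{cR}{\log 2m}\le N(m,\varepsilon,K)\le CR\log^6\frac m\varepsilon,\qquad \frac{cm^2}{\varepsilon}\le N_0(m,\varepsilon)\le\frac{Cm^2}{\varepsilon}\log^2\frac m\varepsilon.$$

### 3.1 An Estimator

The defect $\Delta_j$ may be spread thinly over many lines or concentrated on a few. Following Levin's work investment strategy (see [10]), we spend equally on each possibility.

Let $n\ge2$ be a power of two. A *probe of resolution $n$ in direction $j$* draws, for each $i=1,\dots,\log_2n$, a collection of $n2^{-i}$ independent random $j$-lines. It evaluates $F$ at $2^i$ independent random points on each of them, and returns the largest range $\xi$ observed on a single line. It uses $n\log_2n$ evaluations.

**Lemma 3.3.** *We always have $\xi\le D_j^F$. Moreover, for $t\ge1$,*
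$$\Pr\bigl(\Delta_j(\xi)>20t/n\bigr)\le e^{-t}.$$

Probing every direction at resolution about $m/\varepsilon$ gives the bound on $N_0$. To do better, we probe only a few directions finely and combine the resolutions as in multilevel Monte Carlo [11].

Fix $\eta\in[0,1]$ and $\varepsilon,\delta\in(0,1/4]$, and let $C_*$ be a large universal constant. Put $\lambda:=\log\frac{m}{\varepsilon\delta}$ and $L:=\lceil\log_2m\rceil$. Let $n_0$ be the least power of two above $C_*\lambda^2/\varepsilon$.

Consider independent probes $\xi_{j,l}$ of resolution $n_l:=2^ln_0$, for $1\le j\le m$ and $0\le l\le L$. Only those needed below are carried out. Define
$$M_{j,l}:=\max_{i\le l}\xi_{j,i}^2,\qquad I_{j,0}:=M_{j,0},\qquad I_{j,l}:=M_{j,l}-M_{j,l-1}\ge0.$$
Set $S_0:=\sum_jI_{j,0}$. For $1\le l\le L$ put
$$\kappa_l:=\frac{2^{l-1}}m,\qquad s_l:=\Bigl\lceil\frac{C_*\lambda}{\kappa_l(\eta+\kappa_l)}\Bigr\rceil.$$
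If $s_l\ge m$, set $S_l:=\sum_jI_{j,l}$. Otherwise draw $s_l$ indices $j$ independently and uniformly, let $\hat g_l(\tau)$ be the fraction of them with $I_{j,l}>\tau$, and form the trimmed sum
$$S_l:=\frac m{1-\eta/4}\int_0^\infty\bigl(\hat g_l(\tau)-\kappa_l/4\bigr)_+\,d\tau.$$
The estimate is
$$\hat{\mathcal D}:=(S_0+\dots+S_L)^{1/2}.\tag{2}$$
For $K^2\le2$ we take $\eta=K^2-1$. For large $K$ we first merge the inputs into blocks, as described in the proof.

**Theorem 3.4.** *For $K\ge1$ and $\varepsilon,\delta\in(0,1/4]$ there is a procedure using at most $C\lambda^6R$ evaluations such that, with probability at least $1-\delta$:*

1. *there is a $G$ with $\mathbb P(F\ne G)\le\varepsilon$ and $\mathcal D_G\le\hat{\mathcal D}$;*
2. *$\hat{\mathcal D}\le K\mathcal D_F$.*

*The evaluation points are chosen independently of $F$, and each has law $\mathbb P$.*

By the last assertion, a procedure with $N$ evaluations gives the same output on $F$ and $F'$ except with probability $N\,\mathbb P(F\ne F')$. It therefore remains informative when rare spikes make $\mathcal D_F$ infinite.

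### 3.2 Lower Bounds

The next bounds hold even if $\mathcal X$ is finite, $\mathbb P$ is known, and the procedure is adaptive.

**Theorem 3.5.** *Let $0<\varepsilon\le1/200$ and $K\ge1$.*

1. *$N(m,\varepsilon,K)\ge c/\varepsilon$.*
2. *If $K^2\le1.01$ and $m>250000$, then $N(m,\varepsilon,K)\ge \dfrac{cm}{\varepsilon(K^2-1+m^{-1/2})}$.*
3. *$N_0(m,\varepsilon)\ge cm^2/\varepsilon$.*
4. *If $144K^2\le m-1$, then $N(m,\varepsilon,K)\ge \dfrac{cm}{\varepsilon K^2\log 2K}$.*

The difficulty is to prevent one evaluation from testing many inputs at once. As in [3, 12], we do this by hiding the jumps in linear forms.

The freedom to vary one input while holding the others fixed is essential. Under the i.i.d. sampling used in [1], a factor $\sqrt m$ cannot be removed.

**Proposition 3.6.** *If $K<\sqrt m$ and $\varepsilon\le1/4$, no procedure that sees only a fixed number of i.i.d. pairs $(X_i,F(X_i))$ is an $(\varepsilon,K)$-estimator.*

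## 4 Validation with Estimated Diameters

We can now give a stop option test in the sense of [1], with no assumption on $c_F$ or on the tails of $F$. Write $\rho(t):=\sqrt{\tfrac12\log t^{-1}}$.

**Corollary 4.1 (Validation).** *Let $a'<a$, $\varepsilon<\min\{p,1-p\}$ and $0<\delta_1,\delta_2<1$. Put*
$$r_1:=\rho(p-\varepsilon)+\frac{\rho(\delta_1)}{\sqrt n},\qquad r_2:=\rho(1-p-\varepsilon)+\frac{\rho(\delta_2)}{\sqrt n}.$$
*Compute $\hat{\mathcal D}$ by Theorem 3.4, and stop if $\hat{\mathcal D}(r_1+r_2)>a-a'$. Otherwise take $n$ fresh i.i.d. samples of $F$, and accept if their mean is at least $a-\hat{\mathcal D}r_1$. Then:*

1. *if $K\mathcal D_F(r_1+r_2)\le a-a'$, the test stops with probability at most $\delta$;*
2. *if $\mathbb P(F\ge a)\ge p$, it continues and rejects with probability at most $\delta+\delta_1+n\varepsilon$;*
3. *if $\mathbb P(F\ge a')<p$, it accepts with probability at most $\delta+\delta_2+n\varepsilon$.*

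**Remark 4.2 (The value of prior knowledge).** Plain Monte Carlo resolves a failure probability of order $\varepsilon$ with $O(1/\varepsilon)$ runs. Theorem 3.2 shows that a safe diameter of the correct order costs about $m$ times as much. Estimation is thus suited to an inexpensive model whose diameter will be reused. For an expensive system, a prior bound on $c_F$ carries information that a few experiments cannot replace. The first stage of the test in [1] also has type I error exactly zero. The bound on $N_0$ shows that, without such prior knowledge, insisting on an estimate that never overshoots raises the cost to $m^2/\varepsilon$.

## 5 Proofs

***Proof of Theorem 2.2:*** We begin with an operation on a single line.

**Lemma 5.1.** *Fix $j$ and $w\ge0$. There is a map $T$ on bounded functions on $\mathcal X^j$ with the following properties.*

1. *$\sup Tg-\inf Tg\le w$.*
2. *If $g\le g'+t$ everywhere, for a constant $t$, then $Tg\le Tg'+t$ everywhere.*
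3. *If $\sup g-\inf g\le w+h$ with $h>0$, then for every $f$,*
$$\int\bigl(|f-Tg|-|f-g|\bigr)\,d\mu_j\le2h\,d(f,w).$$

*Proof.* The function
$$\psi_g(\theta):=\int\bigl[(\theta-g)_+-(g-\theta-w)_+\bigr]\,d\mu_j$$
is continuous and non-decreasing, with limits $\pm\infty$. Let $\theta=\theta(g)$ be its smallest zero, and set $Tg:=\min\{\max\{g,\theta\},\theta+w\}$. The first assertion is immediate. Since $\psi_g$ is non-increasing in $g$, the number $\theta(g)$ is non-decreasing in $g$. Also $\theta(g+t)=\theta(g)+t$. The second assertion follows.

For the third, write $Tg=g+u-v$, where $u:=(\theta-g)_+$ and $v:=(g-\theta-w)_+$. By the choice of $\theta$ we have $\int u=\int v$.

We claim that $u,v\le h$ almost everywhere. Let $g_0:=\inf g$. Since $\psi_g(g_0+h)\ge0$, we have $\theta\le g_0+h$, so $u\le h$. If $\theta\ge g_0$, then $v\le h$. If $\theta<g_0$, then $u=0$, and hence $v=0$ almost everywhere.

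Let $[b,b+w]$ attain the maximum in $d(f,w)$, and suppose first that $b\le\theta$. Wherever $f\le\theta+w$, lowering $g$ to $\theta+w$ moves it towards $f$, so
$$|f-Tg|-|f-g|\le u-v.$$
On the remaining set, which has mass at most $d(f,w)$, the left side is at most $u+v\le u-v+2h$. Integration gives the assertion. If $b>\theta$, argue in the same way with $v-u$ on the set $\{f\ge\theta\}$. ∎

Let $T_j$ apply this map, with $w=w_j$, on every $j$-line. It preserves measurability, because $\{\theta\le t\}=\{\psi_g(t)\ge0\}$. By the first assertion of the lemma, $D_j^{T_jH}\le w_j$. By the second, applied to two $j$-lines that differ in input $i$, we have $D_i^{T_jH}\le D_i^H$ for $i\ne j$.

Now let $\mathcal L$ be the convex set of functions $H$ with $D_j^H\le w_j$ for all $j$. Each has range at most $W:=\sum_jw_j$. For bounded $H$ define
$$\Phi(H):=\mathbb E\bigl(|F-H|-|F|\bigr),$$
which is finite and convex in $H$.

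We show that $\Phi$ has a minimizer on $\mathcal L$. If $H\in\mathcal L$ and $s=\sup|H|$, then $\Phi(H)\ge s-W-2\,\mathbb E\min\{|F|,s\}$, and this tends to infinity with $s$. A minimizing sequence is therefore uniformly bounded. By weak compactness in $L^2$ and Mazur's lemma, some minimizing sequence of convex combinations converges almost everywhere. Its pointwise limit superior $G$ belongs to $\mathcal L$, and it minimizes $\Phi$ by dominated convergence.

Fix $h>0$, and move $G$ towards $F$ by at most $h/2$:
$$G_0:=G+\max\{-h/2,\ \min\{F-G,\ h/2\}\}.$$
Then $D_j^{G_0}\le w_j+h$ for all $j$, and
$$\Phi(G_0)=\Phi(G)-\mathbb E\min\{|F-G|,h/2\}.$$
Define $G_j:=T_jG_{j-1}$ for $j=1,\dots,m$. Then $G_m\in\mathcal L$. Since $D_j^{G_{j-1}}\le w_j+h$, the third assertion of the lemma and Fubini's theorem give $\Phi(G_j)\le\Phi(G_{j-1})+2h\Delta_j(w_j)$. Minimality of $G$ now yields
$$\mathbb E\min\{|F-G|,h/2\}\le2h\sum_j\Delta_j(w_j).$$
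Divide by $h/2$ and let $h\downarrow0$. ∎

***Proof of Lemma 3.3:*** The first assertion is clear. For the second, fix $w$ and consider a line on which $d:=d(f,w)>0$. Choose $b$ with $\mu_j(f<b)\le d/2\le\mu_j(f\le b)$. Then also $\mu_j(f>b+w)\ge d/2$.

If $d\ge2^{2-i}$, a sample of $2^i$ points meets both $\{f\le b\}$ and $\{f>b+w\}$ with probability at least $1-2e^{-2}>1/2$, and its range then exceeds $w$. If $d\ge4/n$, the least $i$ with $d\ge2^{2-i}$ satisfies $2\le i\le\log_2n$ and $2^{-i}>d/8$. Since the lines are independent,
$$\Pr(\xi\le w)\le\exp\Bigl(-\frac n2\,\mathbb E\sum_{i=1}^{\log_2n}2^{-i}\mathbf 1\{d\ge2^{2-i}\}\Bigr)\le\exp\Bigl(-\frac{n\Delta_j(w)-4}{16}\Bigr).$$
The function $\Delta_j$ is non-increasing, right continuous, and tends to zero. Hence there is a least $w^*\ge0$ with $\Delta_j(w^*)\le20t/n$. For $w<w^*$ the bound above is at most $e^{-t}$, so $\Pr(\xi<w^*)\le e^{-t}$. ∎

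***Proof of Theorem 3.4:*** We first analyze (2). Put $t:=\log(3m(L+1)/\delta)\le C\lambda$. By Lemma 3.3, with probability at least $1-\delta/3$,
$$\Delta_j(\xi_{j,l})\le20t/n_l\quad\text{for all }j,l.\tag{3}$$

Condition on all the probes, and let $g_l(\tau)$ be the fraction of all $m$ indices with $I_{j,l}>\tau$. At each level there are at most $m$ nonempty sets $\{j:I_{j,l}>\tau\}$. By Lemma 6.2, with probability at least $1-2\delta/3$, every sampled level satisfies, for all $\tau$,
$$|\hat g_l-g_l|\le\sqrt{2g_lt/s_l}+t/s_l\le\tfrac14(\eta g_l+\kappa_l).$$
The last step uses $C_*\lambda\ge128t$ and $g_l\kappa_l(\eta+\kappa_l)\le(\eta g_l+\kappa_l)^2$. Consequently
$$(g_l-\kappa_l)_+\le\frac{(\hat g_l-\kappa_l/4)_+}{1-\eta/4}\le(1+\eta)g_l.$$
For $l\ge1$, let $E_l$ consist of $2^{l-1}$ indices with the largest values of $I_{j,l}$, and let $E_0:=\emptyset$. Integrating in $\tau$ gives
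$$\sum_{j\notin E_l}I_{j,l}\le S_l\le(1+\eta)\sum_jI_{j,l}.\tag{4}$$
This also holds at the levels that are summed exactly. Summing the right-hand inequality over $l$, we obtain
$$\hat{\mathcal D}^2\le(1+\eta)\sum_jM_{j,L}\le(1+\eta)\mathcal D_F^2.\tag{5}$$

To construct $G$, let $l(j)$ be the largest $l\le L$ with $j\notin E_0\cup\dots\cup E_l$, and put $w_j^2:=M_{j,l(j)}$. The left-hand inequality in (4) gives $\sum_jw_j^2\le\hat{\mathcal D}^2$. At most $2^l$ indices have $l(j)=l$: for $l<L$ they lie in $E_{l+1}$, and for $l=L$ we have $m\le2^L$. Since $w_j\ge\xi_{j,l(j)}$, inequality (3) gives
$$\sum_j\Delta_j(w_j)\le\sum_{l=0}^L2^l\,\frac{20t}{n_l}=\frac{20t(L+1)}{n_0}\le\frac\varepsilon4.$$
Theorem 2.2 now supplies $G$.

Next we count evaluations. Computing one $I_{j,l}$ costs at most $2n_l\log_2n_l\le C2^l\lambda^3/\varepsilon$. Level zero thus costs at most $Cm\lambda^3/\varepsilon$. For $l\ge1$,
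$$2^l\min\{m,s_l\}\le C\min\Bigl\{m2^l,\ \frac{\lambda m}{\eta+2^l/m}\Bigr\}\le\frac{C\lambda m}{\eta+m^{-1/2}},$$
as one sees by treating $2^l\le\sqrt m$ and $2^l>\sqrt m$ separately. The total is at most
$$\frac{C\lambda^5m}{\varepsilon(\eta+m^{-1/2})}.\tag{6}$$
This proves the theorem for $K^2\le2$. With $\eta=1$ it also proves it for $2\le K^2\le C'\lambda$, for any fixed $C'$.

For larger $K$, partition the inputs into $\lceil m/b\rceil$ blocks of size at most $b$, and regard each block as one input. Apply (2) to this product, with $\eta=1$ and $\delta/2$ in place of $\delta$. Call the result $\hat{\mathcal D}'$, and return $\hat{\mathcal D}:=\sqrt b\,\hat{\mathcal D}'$. A partial diameter of any $G$ is at most that of the block containing it, so the first assertion persists.

For the second, assume $\mathcal D_F<\infty$, and put $\mathcal D_B^2:=\sum_{j\in B}(D_j^F)^2$ for a block $B$. The full array of probes contains at most $e^{C\lambda}$ evaluations. Apply McDiarmid's inequality on each line, with a union bound. With probability at least $1-\delta/2$, every value lies within $\mathcal D_B\sqrt{t'/2}$ of the mean on its line, where $t'=C\lambda$. Then $M_{B,L}\le2t'\mathcal D_B^2$, and the first inequality in (5) gives
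$$\hat{\mathcal D}^2\le4t'b\,\mathcal D_F^2.$$
Take $b:=\lfloor K^2/(4t')\rfloor$, which is at least one if $C'$ is large. By (6) the cost is at most $C\lambda^5\lceil m/b\rceil/\varepsilon\le C\lambda^6R$. ∎

***Proof of Theorem 3.5:*** Write $N$ for the number of evaluations of the estimator under consideration, and put $k:=m-1$.

*First assertion.* Let $\mathcal X^1$ be uniform on $A:=\lfloor1/(2\varepsilon)\rfloor$ points. For $F=0$ the estimator must return zero with probability at least $3/4$. For $F=\mathbf 1\{x_1=a\}$, inequality (1) gives $\mathcal D_F(\varepsilon)\ge1$. If $a$ is uniform, $N$ evaluations find it with probability at most $N/A$. Hence $N\ge A/2$.

The next two assertions use a common construction. Let $|v|$ denote Hamming weight on $\mathbb F_2^3$, and put
$$\mathcal C_0:=\{v:|v|\le1\},\qquad\mathcal C_1:=\{v:|v|\ge2\}.$$
Each set has four points, and no nonzero linear form is constant on either. The following lemma is an instance of randomized lifting for parity decision trees [13, 14]. We include its proof.

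**Lemma 5.2.** *Let $(z_i)$ be a finite array of bits, and let $v_i$ be independent and uniform on $\mathcal C_{z_i}$. Consider a procedure that adaptively asks for at most $n$ values of $\mathbb F_2$-linear forms in $(v_i)$. There is a randomized procedure with access only to $z$ which, for every $z$, has the same output law and reads at most $2n$ entries in expectation.*

*Proof.* The simulator maintains the following invariant. Given its history, the $v_i$ at unread indices are independent with their original laws, and every other $v_i$ is a known affine function of them.

After substitution, a question is an affine form in the unread vectors. If this form is constant, answer it. Otherwise choose an unread $i$ on which it has a nonzero linear part $\ell$, and read $z_i$. Choose $u,u'\in\mathcal C_{z_i}$ with $\ell(u)\ne\ell(u')$, and toss a fair coin to decide whether $v_i\in\{u,u'\}$.

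If not, draw $v_i$ uniformly from the other two points, substitute it, and continue with the same question.

If so, $\ell(v_i)$ is a fair bit independent of the other unread vectors. The answer is therefore also a fair bit independent of them, and we draw it as such. Given the answer, $\ell(v_i)$ is an affine function of the other unread vectors, and so is
$$v_i=u+(\ell(v_i)+\ell(u))(u+u').$$

The invariant is preserved in both cases. Each read finishes the current question with probability $1/2$, which gives the bound. ∎

*The construction.* Fix $B\subset\{1,\dots,k\}$, a number $q\in(0,1)$, and a large integer $A$. For $1\le a\le A$ and $1\le j\le k$, draw independent bits $z_{a,j}$, with mean $q$ if $j\in B$ and mean zero otherwise. Draw $v_{a,j}$ from $\mathcal C_{z_{a,j}}$ as in the lemma.

The inputs are $k$ fair bits $y_1,\dots,y_k$ and one further input $x_0$. The latter takes each of three values $*_0,*_1,*_2$ with probability $1/4$. Otherwise it is uniform on the pairs $(a,u)$ with $1\le a\le A$ and $u\in\mathbb F_2^3$. Define
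$$F(*_0,y):=0,\qquad F(*_1,y):=\sum_jy_j\bmod2,\qquad F(*_2,y):=2,$$
$$F((a,u),y):=\min\Bigl\{2,\ \Bigl|u+\sum_jy_jv_{a,j}\Bigr|\Bigr\}.$$
An evaluation is determined by three linear forms. By Lemma 5.2, the estimator can be simulated with at most $6N$ expected reads of $z$.

All partial diameters of $F$ are at most $2$, and $D_j^F=1$ if column $j$ of $z$ is zero. Hence
$$\mathcal D_F^2\le4+k+3\,\#\{\text{nonzero columns of }z\}\le4+k+3|B|.\tag{7}$$
We claim that if $A$ is large enough, then with probability at least $0.99$,
$$\mathcal D_F(\varepsilon)^2\ge4+k+3\bigl(|B|-40\varepsilon/q\bigr).\tag{8}$$

Indeed, let $\mathbb P(F\ne G)\le\varepsilon$. The three starred values and (1) force $D_0^G\ge2$ and $D_j^G\ge1$ for every $j$. Put $J:=\{j\in B:D_j^G<2\}$.

Suppose that $z_{a,j}=1$ for some $j\in J$. Among the points with this value of $a$, one eighth have $u+\sum_iy_iv_{a,i}=0$. Flipping $y_j$ matches them with points where $F=2$, and $G$ must differ from $F$ at one point of each pair. So each such $a$ contributes at least $1/(32A)$ to $\mathbb P(F\ne G)$.

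By the law of large numbers, for large $A$ and with probability at least $0.99$, the fraction of such $a$ is within $\varepsilon$ of $1-(1-q)^{|J|}$, simultaneously for all subsets $J$ of $B$. Then $1-e^{-q|J|}\le33\varepsilon\le1/6$. This gives $|J|\le40\varepsilon/q$ and proves (8).

*Second assertion.* Put
$$\gamma:=\max\{K^2-1,\ 5/\sqrt k\}\le\tfrac1{100},\qquad q:=\frac{40\varepsilon}{\gamma k}\le\tfrac12.$$
Place each $j$ in $B$ independently, with probability $1/2$ under one prior and $1/2+5\gamma$ under the other. By Chebyshev's inequality, $|B|$ is within $\gamma k$ of its mean with probability at least $0.99$.

Under the first prior, (7) then gives $K^2\mathcal D_F^2\le4+5k/2+6\gamma k$. Under the second, (8) gives $\mathcal D_F(\varepsilon)^2\ge4+5k/2+9\gamma k$ with probability at least $0.98$. The two laws of $\hat{\mathcal D}$ are therefore at total variation distance at least $0.4$.

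Consider a read of a new entry in column $j$. Given the past, it equals one with probability $q\pi$ or $q\pi'$, where $\pi$ and $\pi'$ are the two posterior probabilities that $j\in B$. If a one has already been seen in this column, then $\pi=\pi'=1$. Otherwise the ratio of the two posterior odds equals that of the prior odds, which is
$$\frac{1+10\gamma}{1-10\gamma}\le1+25\gamma.$$
In either case $\pi\le\pi'\le(1+25\gamma)\pi$. The relative entropy contributed by this read is thus at most
$$\frac{q^2(\pi'-\pi)^2}{q\pi'(1-q\pi')}\le Cq\gamma^2.$$
The chain rule and Pinsker's inequality give $Nq\gamma^2\ge c$. That is, $N\ge ck/(\gamma\varepsilon)$, as asserted.

*Third assertion.* By the first assertion we may assume $k\ge1$. Take $B=\{1,\dots,k\}$ and $q=160\varepsilon/k$. By (8), with probability at least $0.7$ the output satisfies
$$\hat{\mathcal D}^2\ge4+k+9k/4.\tag{9}$$
A run of the simulator is unchanged if all the entries it did not read are replaced by zeros. There are finitely many arrays, and on each of them the output almost surely obeys the first bound in (7). So, almost surely, a run satisfying (9) has read at least $3k/4$ ones. Each new entry is a one with probability $q$, so the expected number of ones read is at most $6Nq$. Thus $6Nq\ge k/2$, and $N\ge ck^2/\varepsilon$.

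*Fourth assertion.* We reduce from communication complexity, following the method of [12]. Let $Q:=4\lceil K\rceil+4$, so that $4K<Q\le12K$ and $Q^2\le k$. Let $A:=\lfloor1/(8\varepsilon)\rfloor$.

Two parties hold arrays $\alpha,\beta$ indexed by $\{1,\dots,A\}\times\mathbb Z_k$, forming an instance of the problem in Theorem 6.3. The inputs of $F$ are fair bits $(y_j)_{j\in\mathbb Z_k}$ and a uniform $x_0=(a,\sigma,u)\in\{1,\dots,A\}\times\mathbb Z_k\times\mathbb Z_{2Q}$. Define
$$F(x_0,y):=\operatorname{dist}\Bigl(u+\sum_jy_j(\alpha-\beta)_{a,j+\sigma},\ 2Q\mathbb Z\Bigr).$$
The parties can compute one evaluation by exchanging two residues modulo $2Q$.

If $\|\alpha-\beta\|_\infty\le1$, then $\mathcal D_F^2\le Q^2+k\le2k$.

Suppose instead that $|(\alpha-\beta)_{a,i}|=Q$. For each $j$, consider the slice with this $a$ and with $\sigma=i-j$. These slices are disjoint, and each has mass $1/(Ak)$. On the $j$-th slice, flipping $y_j$ replaces $F$ by $Q-F$, and at least a quarter of the points have $F\le Q/4$. A function $G$ with $D_j^G<Q/2$ must therefore differ from $F$ on at least a quarter of that slice. If $\mathbb P(F\ne G)\le\varepsilon$, this can happen for at most $4Ak\varepsilon\le k/2$ indices $j$. Hence
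$$\mathcal D_F(\varepsilon)^2\ge kQ^2/8>2kK^2.$$
The estimator distinguishes the two cases, so Theorem 6.3 gives $N\log(2Q)\ge cAk/Q^2$. ∎

***Proof of Theorem 3.2:*** The upper bound on $N$ is Theorem 3.4 with $\delta=1/4$.

For $N_0$, put $t:=\log 4m$. Probe each direction once, with resolution the least power of two above $80mt/\varepsilon$, and return $(\sum_j\xi_j^2)^{1/2}$. This never exceeds $\mathcal D_F$. By Lemma 3.3 and Theorem 2.2, it is at least $\mathcal D_F(\varepsilon)$ with probability at least $3/4$.

The lower bound on $N_0$ is the third assertion of Theorem 3.5. For $N$, use the second assertion when it applies. When $K^2>1.01$ we have $R\le(1+101m/K^2)/\varepsilon$, and we use the fourth assertion if $144K^2\le m-1$. In all remaining cases $R\le C/\varepsilon$, and the first assertion suffices. ∎

***Proof of Proposition 3.6:*** Let each input be uniform on $A$ points, and let $g_1,\dots,g_m$ be independent uniformly random $\{0,1\}$-valued functions on these points. Put
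$$F_0(x):=g_1(x_1),\qquad F_1(x):=\sum_jg_j(x_j)\bmod2.$$
If the sample points have distinct first coordinates, the observed values are independent fair bits in both cases. The total variation distance between the two laws of the data thus tends to zero as $A\to\infty$.

We have $\mathcal D_{F_0}\le1$. With probability tending to one, every $g_j$ takes each value on at least a third of the points. Then (1) gives $\mathcal D_{F_1}(\varepsilon)=\sqrt m>K$. An estimator would therefore distinguish the two laws, which is a contradiction. ∎

***Proof of Corollary 4.1:*** Condition on a first stage for which both conclusions of Theorem 3.4 hold. The first assertion is then immediate. Let $G$ be the function supplied by that theorem. The fresh samples of $F$ and $G$ coincide except with probability $n\varepsilon$, so it suffices to argue for $G$, as in [1]. If $\hat{\mathcal D}=0$, then $G$ is constant and the assertions are clear, so assume $\hat{\mathcal D}>0$.

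If $\mathbb P(F\ge a)\ge p$, then $\mathbb P(G\ge a)\ge p-\varepsilon$. McDiarmid's inequality then gives $\mathbb EG\ge a-\hat{\mathcal D}\rho(p-\varepsilon)$. Similarly, $\mathbb P(F\ge a')<p$ gives $\mathbb EG\le a'+\hat{\mathcal D}\rho(1-p-\varepsilon)$.

If the test continues, its threshold $a-\hat{\mathcal D}r_1$ is at least $a'+\hat{\mathcal D}r_2$. The sample mean of $G$ has diameter at most $\hat{\mathcal D}/\sqrt n$, and another application of McDiarmid's inequality gives the last two assertions. ∎

## 6 Appendix

We use the elementary facts that the concentration function $w\mapsto\sup_b\mu(b\le f\le b+w)$ is right continuous and that its supremum is attained. We also use the following three results.

**Theorem 6.1 (McDiarmid [15]).** *If $0<\mathcal D_G<\infty$ and $r\ge0$, then $\mathbb P(G-\mathbb EG\ge r)\le\exp(-2r^2/\mathcal D_G^2)$.*

**Lemma 6.2 (Bernstein).** *If $\hat g$ is the mean of $s$ independent Bernoulli variables of mean $g$, then for $t>0$,*
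$$\Pr\bigl(|\hat g-g|>\sqrt{2gt/s}+t/s\bigr)\le2e^{-t}.$$

**Theorem 6.3 (Bar-Yossef, Jayram, Kumar and Sivakumar [16]).** *Let $Q\ge2$. Two parties hold $\alpha,\beta\in\{0,\dots,Q\}^n$, with the promise that either $\|\alpha-\beta\|_\infty\le1$ or $\|\alpha-\beta\|_\infty=Q$. Every randomized protocol that decides between these cases with error at most $1/4$ exchanges at least $cn/Q^2$ bits.*

This bound is proved through information cost, so it permits shared randomness: one party can send the random string without revealing anything about the inputs.
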